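# Label-Invariant Choice Representations with Small Choice Sets Are Far from Normalized

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice representation breaks a ranking of $n$ alternatives into choices. Multiplying the probabilities of these choices gives a ranking model, up to a normalization constant $Z$. Ragain and Ugander showed, for prime $n$, that repeated selection and its reorderings are the only label-invariant representations with $Z=1$ under every choice model. We ask how closely other label-invariant representations can approach this property. If all choice sets have size at most $k\le n/(\log n)^C$, we prove that some choice model has $|\log Z|=\Omega(n\log(n/k))$, and this order is optimal. For label-invariant representations whose choices determine the preference order of a rational agent, we allow sets of every size. Either $Z$ vanishes for some choice model, or the representation performs repeated selection until $m$ alternatives remain and then uses only pairs. In the second case the smallest attainable worst-case value of $|\log Z|$ is $\Theta(m\log m)$ for $m\ge3$. Finally, we give a pairwise representation with $|\log Z|=O(n\log\log n)$ under all multinomial logit models, so that family cannot witness the lower bound.

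## 1 Introduction

Ragain and Ugander (2018) build ranking models from a *choice representation* $c$, which maps a ranking $\sigma$ to a set of choices $(i,S)$, and a *choice model* $p$, which gives the probability $p(i,S)$ that $i$ is chosen from $S$:

$$
P_{c,p}(\sigma)=\frac1{Z(c,p)}\prod_{(i,S)\in c(\sigma)}p(i,S),\qquad Z(c,p)=\sum_\sigma\prod_{(i,S)\in c(\sigma)}p(i,S).
$$

*Repeated selection* ($RS$) chooses each entry of the ranking from the alternatives not yet placed. It has $Z=1$ for all $p$, so fitting it requires nothing beyond fitting the choice model. Ragain and Ugander prove that for prime $n$ no other label-invariant representation has this property, up to the order in which positions are filled. They conjecture the same for all $n$.

**Approximate normalization.** Exact uniqueness leaves room for a useful improvement. Repeated selection needs choice probabilities on very large sets, and one might accept a slightly varying $Z$ in exchange for small sets. We measure the cost by the *defect*

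$$
\Delta(c)=\sup_p|\log Z(c,p)|\in[0,\infty].
$$

This is the largest error in the log-likelihood of one ranking that results from ignoring $Z$. Logarithms are base 2 throughout.

**Small choice sets.** Our main result (Theorem 1) says that a label-invariant representation with sets of size at most $k\le n/(\log n)^C$ has defect $\Omega(n\log(n/k))$. Running repeated selection separately on blocks of $k$ positions attains this order. In particular, for $k\le n^{0.99}$ the error is at least a constant fraction of $\log n!$, the entire log-loss of the uniform distribution. For pairwise representations, the bound is witnessed by a model whose probabilities are bounded below by an absolute constant.

**Faithful representations.** We call a representation *faithful* if exactly one ranking agrees with an agent who always chooses according to a fixed preference order. Theorem 2 treats faithful label-invariant representations with sets of any size. It implies that omitting the choice from the full universe already forces defect $\Omega(n\log n)$. Its case $\Delta=0$ is the conjecture above.

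**The role of the choice model.** The proof for prime $n$ uses only multinomial logit (MNL) models and their limits. These cannot give our bounds: Proposition 2 exhibits a faithful pairwise representation with $|\log Z|=O(n\log\log n)$ on the whole MNL family. We instead use a choice model that is intransitive at every scale.

**Related work.** Besides their uniqueness theorem, Ragain and Ugander show that the representation using all $\binom n2$ pairs has nonconstant $Z$. The sequel by Seshadri, Ragain and Ugander (2020) develops estimation theory for repeated selection. Work on rank breaking, such as Khetan and Oh (2016), uses small choices to estimate a given ranking model rather than to define one. We know of no earlier bound of the order in Theorem 1, even for $k=2$.

For pairwise representations and deterministic $p$, the quantity $Z$ counts copies of a digraph in a tournament. Zhao and Zhou (2020) classified the digraphs for which this count is exactly constant. Linial, Saks and Sós (1983) found digraphs with $n\log n-O(n\log\log n)$ arcs that occur in every $n$-vertex tournament. For these, $Z\ge1$ always and $\log Z=O(n\log\log n)$ at the uniform model, so counting arcs does not prove our theorem.

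Two of our tools come from elsewhere. Fox, He and Wigderson (2021) used lexicographic powers of tournaments to obstruct embeddings, and assigning random signs to hubs in Appendix A follows the covering argument of Hansel (1964).

## 2 Choice representations

We first translate normalization into a counting problem. Section 2.1 then treats small choice sets, and Section 2.2 treats faithful representations.

The universe is $U=[n]$, and a ranking $\sigma$ maps alternatives bijectively to positions in $[n]$. A choice is a pair $(h,S)$ with $h\in S$ and $|S|\ge2$. We call $h$ its *head*.

**Definition 1.** A representation $c$ is **label-invariant** if there is a set $H$ of choices on positions, its **pattern**, such that $c(\sigma)=\{(\sigma^{-1}(h),\sigma^{-1}(S)):(h,S)\in H\}$ for every $\sigma$.

This is equivalent to the definition of Ragain and Ugander. It gives

$$
Z(c,p)=\sum_\phi\prod_{(h,S)\in H}p(\phi(h),\phi(S)),\tag{1}
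$$

where $\phi$ ranges over bijections from positions to alternatives. Permuting the positions of $H$ does not change $Z$.

A *choice function* $f$ selects one element $f(S)$ from each set $S$, and we regard it as a deterministic choice model. A bijection $\phi$ is a *match* for $f$ if $f(\phi(S))=\phi(h)$ for all $(h,S)\in H$. Thus $Z(c,f)$ counts matches.

**Lemma 1.** *Let $c$ be label-invariant. If some choice function has no match, then $\Delta(c)=\infty$. Otherwise $Z(c,p)\ge1$ for all $p$, and $\Delta(c)=\log\max_f Z(c,f)$.*

**Proof.** The first statement is immediate. If a match exists, the choices in $H$ have distinct sets. Draw $f(S)$ from $p(\cdot,S)$ independently for each $S$. Then (1) gives $Z(c,p)=\mathbb E\,Z(c,f)$, and the rest follows. ∎

### 2.1 Small choice sets

**Theorem 1.** *There are absolute constants $\delta,C>0$ with the following property. Let $n\ge3$ and $2\le k\le n/(\log n)^C$, and let $c$ be label-invariant with all choice sets of size at most $k$. Then some choice model $p$ satisfies*

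$$
|\log Z(c,p)|\ge\delta n\log(n/k).
$$

*Moreover, $p$ can be chosen with $p(i,S)\ge|S|^{-K}$ for all $i\in S$, where $K=C\,(\log n/\log(n/k))^2$.*

The proof is in Appendix A. The bound is optimal up to the value of $\delta$.

**Proposition 1.** *For $2\le k\le n$, some label-invariant $c$ with sets of size at most $k$ has $\Delta(c)\le n\log\lceil n/k\rceil$.*

**Proof.** Divide the positions into $\lceil n/k\rceil$ blocks of sizes $n_j\le k$, and use repeated selection within each block. For a fixed assignment of alternatives to blocks, the terms of (1) sum to one. Hence $Z=n!/\prod_j n_j!$, which lies between $1$ and $\lceil n/k\rceil^n$. ∎

A large but constant $Z$, as in this example, does not obstruct likelihood maximization. It does prevent the ranking model from concentrating, and Theorem 1 makes that tradeoff unavoidable.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $\max_pZ(c,p)\le\rho\min_pZ(c,p)$. Then $P_{c,p}(\sigma)\le\rho\,(k/n)^{\delta n}$ for all $p$ and $\sigma$.*

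**Proof.** The maximum is positive, so the minimum is too. Lemma 1 and Theorem 1 give $\max_pZ\ge(n/k)^{\delta n}$. Finally, $P_{c,p}(\sigma)\le1/\min_pZ$. ∎

Taking $k=2$ in Theorem 1 and applying Lemma 1 also gives a statement about tournaments.

**Corollary 2.** *For large $n$, an $n$-vertex digraph contained in every $n$-vertex tournament has at least $(n/2)^{\delta n}$ labelled copies in one of them.*

### 2.2 Faithful representations

**Definition 2.** A label-invariant representation is **faithful** if the choice function $f(S)=\min S$ has exactly one match.

Repeated selection, repeated elimination and the representation by all pairs are faithful. So is every label-invariant representation with $\Delta<1$.

**Theorem 2.** *There is an absolute constant $\delta'>0$ with the following property. Let $n\ge2$, and let $c$ be faithful with $\Delta(c)<\infty$. After a permutation of positions, there is an $m\in\{2,\dots,n\}$ such that the pattern of $c$ consists of the choices $(i,\{i,\dots,n\})$ for $i\le n-m$, together with pairwise choices among the last $m$ positions.*

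*If $m=2$, this is repeated selection. If $m\ge3$, then $\Delta(c)\ge\delta' m\log m$. For each $m$, some faithful representation of this form has defect at most $m\log m$.*

**Proof.** Permute positions so that the unique match in Definition 2 is the identity. Every choice then has the form $(\min S,S)$. The transposition of $i$ and $i+1$ is not a match, so some choice set $E_i$ has minimum $i$ and contains $i+1$. Fix such a *link* $E_i$ for each $i<n$. By Lemma 1, every choice function has a match.

Let $I$ be an interval. Call $f$ *local to $I$* if $f(S)\in I$ when $\min S\in I$, and $f(S)=\min S$ otherwise. If we regard the elements of $I$ as tied, such an $f$ always selects a smallest element. The links therefore force any match $\phi$ to be weakly increasing, so $\phi$ permutes $I$ and fixes everything else.

All choice functions below are local. We specify them on certain sets with minimum in $I$, and put $f(S)=\min S$ elsewhere. The *trace* of $S$ is $S\cap I$. Given $g:I\to I$ without fixed points, we say that $f$ *follows $g$* if it selects $g(y)$ from sets with trace $I\setminus\{y\}$. In that case every match satisfies

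$$
\phi(i)=g(\phi(j))\quad\text{whenever } i\in I\text{ and }E_i\cap I=I\setminus\{j\}.\tag{2}
$$

*Step 1: a final segment of the links consists of pairs.* Call $i$ *short* if $i+2\notin E_i$. Suppose that $i\le n-2$ is short, and take $I=\{i,i+1,i+2\}$.

We claim that $E_i\setminus I=E_{i+1}\setminus I$. If not, decide two-element traces by a cyclic tournament on $I$ when the rest of the set is $E_i\setminus I$, and by the reverse cycle when it is $E_{i+1}\setminus I$. In a match, both $\phi(i)$ and $\phi(i+2)$ would beat $\phi(i+1)$ in the first cycle. This is impossible.

Next, $i+1$ is short. Otherwise $i+3$ lies in $E_{i+1}$, and so also in $E_i$. Take $I=\{i,\dots,i+3\}$ and let $f$ follow an involution $g$ without fixed points. Then (2) gives $\phi(i+1)=g(\phi(i))=g(g(\phi(i+2)))=\phi(i+2)$, a contradiction.

The index $n-1$ is short, and $E_{n-1}=\{n-1,n\}$. If $t+1$ is the first short index, it follows that $E_i=\{i,i+1\}$ for all $i>t$.

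*Step 2: $E_i=\{i,\dots,n\}$ for $i\le t$.* Otherwise take the largest $i\le t$ for which this fails. Let $j$ be the first position after $i$ that is missing from $E_i$, and put $I=\{i,\dots,j\}$. Since $i$ is not short, $|I|\ge4$.

Suppose that $i=t$. On pairs in $I$, let $f$ select the minimum, except that $B=\{j-2,j-1,j\}$ forms a cycle. Let $f$ also follow a map $g$ that sends each $y\in B$ to the member of $B$ beating it. In a match, $\phi(i+1),\dots,\phi(j)$ is a directed path with at least two vertices in $B$. No arc leaves $B$, so its last two vertices lie in $B$. Hence $\phi(j-1)=g(\phi(j))=\phi(i)$, a contradiction.

Suppose that $i<t$, so that $E_{i+1}$ has trace $I\setminus\{i\}$. Let $f$ follow a permutation $g$ that swaps $i$ and $j$ and cycles the other elements of $I$. The later links have traces of size at most $|I|-2$, so a match has $\phi(i+2)<\dots<\phi(j)$. By (2), the distinct values $\phi(j),\phi(i),\phi(i+1)$ have the form $y,g(y),g(g(y))$. They therefore avoid the two-cycle $\{i,j\}$. So the largest value $j$ occurs in the increasing sequence but not at its end, a contradiction.

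*Step 3: the other choices.* For $i\le t$, take $I=\{i,\dots,n\}$ and set $f(I)=n$. A match has $\phi(i)=n$, and $n$ is selected from no other set. So the link is the only choice with head $i$.

Now take $I=\{t+1,\dots,n\}$, and let $f$ select the maximum from subsets of $I$ of size at least three. The links force $\phi$ to be the identity, so every choice with head in $I$ is a pair. This proves the structural claim with $m=n-t$.

*Step 4: the defect.* Let $c_0$ be the pairwise representation on the last $m$ positions. Summing over the first $t$ selections shows that $Z(c,p)$ is an average of the normalization constants of $c_0$ on $m$-element subsets. Any model on one such subset extends to a model that always selects outside it when possible. Hence $\Delta(c)=\Delta(c_0)$.

Theorem 1 with $k=2$ gives the lower bound for large $m$. The remaining $m\ge3$ involve finitely many patterns. Each has positive defect, because at the uniform model $Z$ is $m!$ divided by a power of two. We can therefore decrease $\delta'$ to cover them.

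For the upper bound, let $c_0$ compare consecutive positions only. Every tournament has a directed Hamiltonian path (Rédei, 1934), so $1\le Z\le m!$. ∎

## 3 Pairwise representations and the MNL model

Two richer families studied by Ragain and Ugander can reproduce arbitrary positive pairwise probabilities. In the pairwise choice Markov chain model, take rates $q_{ji}=p(i,\{i,j\})$. In the full-rank context-dependent model, take $u_{ii}=0$ and $u_{ij}=\ln p(i,\{i,j\})$. For $k=2$, the lower bound of Theorem 1 therefore holds within either family.

It fails within the MNL family, where $p(i,S)=\gamma_i/\sum_{j\in S}\gamma_j$ with all $\gamma_i>0$. Let $\nu(i)$ be the *valuation* of $i$, the exponent of 2 in its factorization. Let $c_{\rm tree}$ have the pattern

$$
\{(i,\{i,j\}):\ 0<j-i<2^{\max(\nu(i),\nu(j))}\}.
$$

These are the familiar comparisons made by quicksort along a balanced search tree.

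**Proposition 2.** *The representation $c_{\rm tree}$ is faithful, and $Z(c_{\rm tree},p)\le4^n$ for every $p$. Every MNL model satisfies $Z(c_{\rm tree},p)\ge(700\ell^2)^{-n}$, where $\ell=\lceil\log n\rceil+1$.*

**Proof.** Every head is the smaller position and consecutive positions are compared, which gives faithfulness.

An interval $I$ has a unique position $v$ of largest valuation. This position is compared with all others in $I$, and $|I|<2^{\nu(v)+1}$. In a match, $\phi(I)$ and $\phi(v)$ determine the images of the two subintervals beside $v$. By recursion there are at most $\prod_v2^{\nu(v)+1}\le4^n$ matches. Averaging as in Lemma 1 proves the upper bound.

For the lower bound, consider an interval of $b$ positions. At most one of them has $2^{\nu(v)}\ge b$. The endpoints of a compared pair have different valuations, and the windows $(v-2^j,v+2^j)$ with $\nu(v)=j$ are disjoint. Counting each pair at its endpoint of higher valuation gives two facts:

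- The interval contains at most $b(\log b+1)$ compared pairs.
- At most $b+\sum_{2^j<b}2^j\le3b$ of them cross a given gap between consecutive positions.

Group the alternatives into *bins* by $\lfloor\ell\log\gamma_i\rfloor$ and into *tiers* by $\lfloor(\log\gamma_i)/\ell\rfloor$. Each tier consists of $\ell^2$ bins. If tier $j$ has $b_j$ alternatives, then at least $\prod_j(b_j/(e\ell^2))^{b_j}$ rankings list the bins in decreasing order.

In each such ranking, every choice has probability at least $2^{-1-1/\ell}$. If the two tier indices differ by two or more, it has probability at least $1/(1+2^{-\ell})\ge2^{-1/\ell}$. There are at most $n\ell$ choices in total. At most $\sum_jb_j(\log b_j+1)+6n$ of them join equal or adjacent tiers. Each of these rankings thus contributes at least $2^{-8n}\prod_jb_j^{-b_j}$ to $Z$. Hence $Z\ge(256e\ell^2)^{-n}$. ∎

## 4 Conclusions

For label-invariant representations with sets of size at most $k\le n/(\log n)^C$, the smallest possible defect has order $n\log(n/k)$. For faithful representations, finite defect permits only repeated selection followed by pairs, and a pairwise tail of length $m\ge3$ costs at least order $m\log m$.

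These are worst-case statements over choice models, and the constants we obtain are very small. We have not determined the optimal defect of unfaithful representations when $k>n/(\log n)^C$, or the optimal order within the MNL family.

## Appendix A: Additional proofs

**Theorem** (Restatement of Theorem 1)**.** *For suitable absolute constants $\delta,C>0$, let $n\ge3$ and $2\le k\le n/(\log n)^C$. Every label-invariant $c$ with sets of size at most $k$ has $|\log Z(c,p)|\ge\delta n\log(n/k)$ for some $p$ with $p(i,S)\ge|S|^{-K}$, where $K=C(\log n/\log(n/k))^2$.*

The idea is as follows. If $Z$ is never very small, then the pattern is sparse and nearly embeds in a particular tournament $T$. The rows of $T$ can be guessed polynomially better than by coin flips (Lemma A.2). As a result, many positions make compatible demands on the positions of high degree. We build a choice model that treats compatible positions as interchangeable, and permuting them produces a very large $Z$.

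### A.1 A tournament with predictable rows

For a tournament $Q$, write $Q(a,b)=+1$ if $a$ beats $b$, and $Q(a,b)=-1$ if $b$ beats $a$. For an integer $t$, put

$$
q=3\cdot2^t,\qquad \beta=t^{-2},\qquad \theta=2^{-1-\beta}.
$$

**Lemma A.1.** *For all large $t$ there is a tournament $Q$ on $\{0,\dots,q-1\}$ with the following property. For each sign $\eta$ and each set $B$ of between one and eight vertices, at least $q\theta^{|B|}$ vertices $a\notin B$ have $Q(a,b)=\eta$ for all $b\in B$.*

**Proof.** In a uniformly random tournament, this count is binomial with parameters $q-|B|$ and $2^{-|B|}$. Its mean exceeds $q\theta^{|B|}$ by $\Omega(q/t^2)$. By Hoeffding's inequality, each of the $O(q^8)$ conditions fails with probability $\exp(-\Omega(q/t^4))$. A union bound finishes the proof. ∎

Fix such a $t$ and $Q$, with $t$ large enough that $3\beta\log q\le1/200$. For distinct nonnegative integers $x,y$, define $T(x,y)=Q(a,b)$, where $a,b$ are their base-$q$ digits in the least significant place at which they differ. If $x\not\equiv y\pmod{q^d}$, then $T(x,y)$ depends only on their residues modulo $q^d$. Let $V_d=\{0,\dots,q^d-1\}$.

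**Lemma A.2.** *For each $d\ge0$ there is a random function $z_d:V_d\to\{\pm1\}$ such that*

$$
\Pr\big[z_d(y)=T(x,y)\text{ for all }y\in N\big]\ge q^{-(1-\beta)d}
$$

*whenever $x\in V_d$, $N\subseteq V_d\setminus\{x\}$ and $|N|\le(1+\beta)d\log q$.*

**Proof.** Let $z_0$ be a fair sign. For $d\ge1$, the least significant digit divides $V_d$ into $q$ blocks, each a copy of $V_{d-1}$. Generate $z_d$ in one of three modes.

- With probability $1/256$, use a single fair sign everywhere.
- With probability $255/512$, use independent copies of $z_{d-1}$ on the blocks.
- With probability $255/512$, choose a uniform block $a$. Use $z_{d-1}$ there, and the constant $Q(a,b)$ on each other block $b$.

We first claim that for every $N\subseteq V_d$ and every sign $\eta$,

$$
\Pr[z_d\equiv\eta\text{ on }N]\ge\theta^{|N|}.\tag{3}
$$

This is clear if $d=0$ or $N$ is empty. If $|N|\ge9$, the first mode alone contributes $2^{-9}\ge\theta^{|N|}$. If $1\le|N|\le8$, the bound holds conditionally on each mode. It is immediate for the first, follows by induction for the second, and follows for the third from Lemma A.1 applied to the blocks meeting $N$.

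Next we show by induction that, for $N$ of any size, the probability in the statement is at least

$$
2^{d/200}\,q^{-d/2}\,2^{-(1/2+\beta)|N|}.\tag{4}
$$

The case $d=0$ is trivial. Let $u$ elements of $N$ lie outside the block of $x$. The required signs are constant on each other block. By (3), the second mode gets all of them right with probability at least $\theta^u$. The third mode does so whenever it picks the block of $x$. So the probability for level $d-1$ is multiplied by at least

$$
\frac{255}{256}\cdot\frac{\theta^u+q^{-1}}2\ \ge\ \frac{255}{256}\,2^{-\beta u}\,\frac{2^{-u}+q^{-1}}2.
$$

Because $u$ is an integer and $q=3\cdot2^t$, the numbers $2^{-u}$ and $q^{-1}$ differ by a factor of at least $4/3$. Their arithmetic mean is therefore at least $\sqrt{49/48}$ times their geometric mean. Since $\frac{255}{256}\sqrt{49/48}>2^{1/200}$, this proves (4).

Finally, if $|N|\le(1+\beta)d\log q$, the logarithm of (4) is at least $d/200-(1+2\beta)d\log q\ge-(1-\beta)d\log q$. ∎

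### A.2 Proof of Theorem 1

Put

$$
\varepsilon=\beta/10,\qquad \delta=\varepsilon^3/100,\qquad L=\log n,\qquad \Lambda=\log(n/k).
$$

We choose $C$ last, and all implicit constants are independent of it. Since $\Lambda\ge C\log L$ and $n\ge3$, taking $C$ large makes both $n$ and $\Lambda$ large.

Call $p$ *admissible* if $p(i,S)\ge|S|^{-K}$ for all $i\in S$. We may assume that every admissible $p$ has $Z(c,p)\ge2^{-\delta n\Lambda}$, since otherwise we are done. We will construct an admissible $p$ with $Z(c,p)\ge2^{\delta n\Lambda}$.

**Step 1: an approximate match.** Give the choice $(h,S)$ *weight* $\log|S|$, and write $w$ for total weight. The uniform model is admissible and has $Z=n!\,2^{-w(H)}$. Hence

$$
|H|\le w(H)\le nL+\delta n\Lambda\le2nL.\tag{5}
$$

Let $f$ follow $T$ on pairs and select the minimum from larger sets. Consider the admissible model that gives probability $|S|^{-K}$ to each element of $S\setminus\{f(S)\}$. Under it, some term of (1) is at least $2^{-2nL}$. Permute positions so that this term belongs to the identity, and from now on identify positions with alternatives. Then $H'=\{(h,S)\in H:h=f(S)\}$ satisfies

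$$
w(H\setminus H')\le2nL/K.\tag{6}
$$

In Steps 2–6, a "choice" means a member of $H'$.

**Step 2: positions with few constraints.** Put $s=L^{400/\varepsilon^3}$ and $D=sL^3$. A set is *small* if its size is at most $s$, and *large* otherwise. We use the same words for choices.

The *degree* of a position is the number of small choices whose set contains it. By (5), the degrees sum to at most $2nLs$. A position is *light* if its degree is at most $D$, so all but $2n/L^2$ positions are light.

For $q^d\le n$, a *$d$-hub* is a position of degree greater than $Dn/q^d$. Hubs are not light. There are at most $2q^d/L^2$ $d$-hubs, so at most $4n/L^2$ positions are congruent to a $d$-hub modulo $q^d$.

Let $k_x$ be the largest size of a large choice with head $x$, or $1$ if there is none. Define

$$
d_x=\lfloor\log_q(n/k_x)\rfloor,\qquad \lambda_x=d_x\log q,\qquad \lambda(A)=\sum_{x\in A}\lambda_x,\qquad W=\lambda([n]).
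$$

Then $\Lambda/2\le\lambda_x\le L$, and so $W\ge n\Lambda/2$.

For each $x$ with $k_x>1$, set aside one large choice with head $x$ and size $k_x$. By (5), the remaining choices have weight at most

$$
\sum_x\log(n/k_x)+\delta n\Lambda\ \le\ W+n\log q+\delta n\Lambda\ \le\ (1+\varepsilon/4)W.\tag{7}
$$

Charge the weight of each remaining large choice to its head. Split the weight of each small choice equally among its light positions, if it has any.

Let $X$ consist of the light positions $x$ that are charged at most $(1+\varepsilon)\lambda_x$ and are not congruent to a $d_x$-hub modulo $q^{d_x}$. By (7), the overcharged positions have total $\lambda$ at most $\frac{1+\varepsilon/4}{1+\varepsilon}W\le(1-\varepsilon/2)W$. The other two conditions exclude $O(n/L)$ positions, whose total $\lambda$ is $O(n)$. Thus

$$
\lambda(X)\ge\varepsilon W/3.
$$

**Step 3: a short list of profiles.** Fix $d$ and put $\lambda=d\log q$. A *$d$-profile* $\xi$ assigns a sign to every nonempty set of $d$-hubs. For $x\in X$ with $d_x=d$, the *hub choices* of $x$ are the small choices $(h,A\cup\{x\})$ in which $A$ consists of $d$-hubs. We say that $x$ *fits* $\xi$ if, for each of these choices, $\xi(A)=+1$ exactly when $h=x$.

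Suppose that $x$ has $u_1$ hub choices with $|A|=1$ and $u_2$ with $|A|\ge2$. Their whole weight is charged to $x$, so

$$
u_1+\tfrac32u_2\le(1+\varepsilon)\lambda.
$$

We use two distributions on profiles, neither of which depends on $x$.

- The first assigns independent fair signs. If $u_2>5\varepsilon\lambda$, then $x$ fits with probability $2^{-u_1-u_2}\ge2^{-(1-\varepsilon)\lambda}$.
- The second puts $\xi(\{y\})=z_d(y\bmod q^d)$ and assigns independent fair signs to larger sets. No $d$-hub has the residue of $x$, so Lemma A.2 applies. If $u_2\le5\varepsilon\lambda$, then $x$ fits with probability at least $2^{-(1-10\varepsilon)\lambda-u_2}\ge2^{-(1-\varepsilon)\lambda}$.

Draw $\lceil2L\,2^{(1-\varepsilon)\lambda}\rceil$ profiles independently from the equal mixture of these distributions. Each $x$ fits none of them with probability at most $e^{-L}<1/n$. We can therefore fix a list of this length and assign to each $x$ a listed profile that it fits. Do this for every $d$.

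**Step 4: choosing the positions to move.** Form $M\subseteq X$ by keeping each position independently with probability $\varepsilon/4$. Call a small set *loose* if it has at least two light positions and all its light positions lie in $M$. Let $w_0$ be the total weight of the choices with loose sets.

The choices that could become loose are charged entirely to $X$, so they have weight at most $2\lambda(X)$. Each becomes loose with probability at most $\varepsilon^2/16$. Hence

$$
\mathbb E[\varepsilon\lambda(M)-w_0]\ge\varepsilon^2\lambda(X)/8.
$$

Put $r=\lceil3L\rceil$. With probability at least $1-(2nL)^22^{-r}=1-o(1)$, all choice sets $S,S'$ satisfy

$$
S\setminus M=S'\setminus M\ \Longrightarrow\ |S\triangle S'|\le r.\tag{8}
$$

Since $\varepsilon\lambda(M)-w_0\le\lambda(X)$ always, we can fix an $M$ that satisfies both (8) and

$$
\varepsilon\lambda(M)-w_0\ \ge\ \varepsilon^2\lambda(X)/10\ \ge\ \varepsilon^3W/30.\tag{9}
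$$

For each $F$ that equals $S\setminus M$ for some large choice set $S$, fix one such set and call it $R(F)$.

**Step 5: interchangeable classes.** Let $M_d=\{x\in M:d_x=d\}$. For distinct $x,y\in M_d$, draw an arc from $x$ to $y$ in either of two cases:

(a) Some position that is not a $d$-hub shares a small choice set with $x$ and shares one with $y$.

(b) There is a large choice $(x,S)$ with $y\in S\cup R(S\setminus M)$.

Case (a) gives at most $Ds\cdot(Dn/q^d)s$ arcs out of $x$. The charge bound shows that $x$ heads at most $2L+1$ large choices, each of size at most $k_x\le n/q^d$. By (8), case (b) therefore gives at most $(2L+1)(n/q^d+r)$ arcs out of $x$.

If all outdegrees of a digraph are at most $b$, then every subgraph has a vertex of total degree at most $2b$, so $2b+1$ colors suffice for a proper coloring. Color $M_d$ properly with $L^{O(1)}n/q^d$ colors.

Partition $M_d$ into *classes* of positions with the same color and the same assigned profile. The number of classes is

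$$
J_d\le L^{O(1)}\,n\,q^{-\varepsilon d}.
$$

Each position outside $M$ forms its own class. Let $G$ be the group of permutations that preserve every class.

If $b$ objects are divided into $J$ classes, the factorials of the class sizes have product at least $b!/J^b\ge(b/(eJ))^b$. There are at most $L+1$ values of $d$, so the entropy bound gives $\sum_d|M_d|\log(n/|M_d|)\le n\log(L+2)$. Summing over nonempty $M_d$, we obtain

$$
\log|G|\ \ge\ \sum_d|M_d|\log\frac{|M_d|}{eJ_d}\ \ge\ \varepsilon\lambda(M)-O(n\log L).\tag{10}
$$

**Step 6: an invariant choice model.** We construct $p^*$ with $p^*(gi,gS)=p^*(i,S)$ for all $g\in G$.

*Small sets.* Let $(h,S)$ and $(h',S')$ be small choices that are not loose, and suppose that $gS=S'$ for some $g\in G$. We claim that $gh=h'$.

If $g$ fixes $S$ pointwise, then $S'=S$ and $h'=f(S)=h=gh$. Otherwise $gx\ne x$ for some $d$ and some $x\in S\cap M_d$. The positions $x$ and $gx$ have the same color, and every element of $S\setminus M$ also lies in $S'$. By (a), all elements of $S\setminus M$ are $d$-hubs. Since $S$ is not loose, it follows that

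$$
S=A\cup\{x\},\qquad S'=A\cup\{gx\}
$$

for a nonempty set $A$ of $d$-hubs. Now $x$ and $gx$ fit the same profile. So either $h=x$ and $h'=gx$, or both heads lie in $A$. In the latter case both equal $\min A$: this is trivial if $|A|=1$, and follows from the definition of $f$ otherwise. The claim is proved.

We may therefore set $p^*(gh,gS)=1$ for all such choices and all $g\in G$. Let $p^*$ be uniform on every other small set. This includes the loose sets, since $G$ preserves looseness.

*Large sets.* Let $B$ be a large set for which $R=R(B\setminus M)$ is defined. Call $i\in B$ a *candidate* if both of the following hold:

- It is the only member of its class in $B$.
- Its class either contains one of the $r+1$ smallest elements of $R$ or is disjoint from $R$.

Let $p^*(\cdot,B)$ be uniform on the candidates. If there are none, or $R$ is undefined, let it be uniform on $B$. This rule is invariant because $gB\setminus M=B\setminus M$.

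Consider a large choice $(h,S)$, and put $R=R(S\setminus M)$. By (8), $S$ has at most $(r+1)+r$ candidates. The head $h=\min S$ is the only member of its class in $S\cup R$, by (b) if $h\in M$ and trivially otherwise. If $h\notin R$, its class is thus disjoint from $R$. If $h\in R$, all smaller elements of $R$ lie in $R\setminus S$, so there are at most $r$ of them. In both cases $h$ is a candidate, and

$$
p^*(h,S)\ge1/(2r+1)\ge L^{-2}.
$$

By (7), there are at most $n+2W/\log s$ large choices. Combining the small and large cases gives

$$
-\sum_{(h,S)\in H'}\log p^*(h,S)\ \le\ w_0+2n\log L+\varepsilon^3W/100.\tag{11}
$$

**Step 7: the normalization constant.** Let

$$
p(i,S)=\Big(1-\frac1K\Big)p^*(i,S)+\frac1{K|S|}.
$$

This model is $G$-invariant. It is admissible because $p(i,S)\ge|S|^{-(1+\log K)}\ge|S|^{-K}$.

Replacing $p^*$ by $p$ adds at most $4nL/K$ to (11), by (5). The choices in $H\setminus H'$ add at most $2nL(1+\log K)/K$, by (6). These two losses total $O(nL/\sqrt K)=O(n\Lambda/\sqrt C)$. Also $n\log L\le n\Lambda/C$.

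Every $g\in G$ contributes the same term to (1) as the identity. Equations (9), (10) and (11) now give

$$
\log Z(c,p)\ \ge\ \frac{\varepsilon^3W}{30}-\frac{\varepsilon^3W}{100}-O\!\left(\frac{n\Lambda}{\sqrt C}\right).
$$

Since $W\ge n\Lambda/2$, a sufficiently large absolute constant $C$ makes the right side at least $\varepsilon^3W/50\ge\delta n\Lambda$. ∎
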